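# ON LOWER BOUNDS FOR THE SQUARE DEVIATION OF RATIO ESTIMATORS OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression estimators on $[0,1]^p$ that are ratios of two sums of arbitrary Borel functions, each involving at most $q$ observations. For $q=1$ they include the wide class considered by Absava and Nadaraya. Let the unknown design density have Hölder smoothness $\alpha>0$. We prove that the worst-case integrated square deviation of such an estimator has order at least $n^{-2s/(2s+p)}$, $s=q(1+\alpha)$, even if the regression is known to be a polynomial of degree at most $q$. For regressions of smoothness $\beta$ the bound holds with $s=\min\{\beta,q(1+\alpha)\}$. It is attained when $q=1$ or $p\le 2\alpha+3$, for designs bounded away from zero and bounded conditional second moments. We also obtain a necessary condition for passing from the centred to the uncentred square deviation in limit theorems.

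2020 *Mathematics Subject Classification.* 62G08, 62C20.

*Key words and phrases.* Regression, square deviation, ratio estimator, design density, U-statistic, minimax lower bound.

**1.** Let $X_i=(\overline X_i,Y_i)$, $i=1,\dots,n$, be independent observations with a common law. The vector $\overline X_i$ takes values in $I=[0,1]^p$ and has an unknown density $f$, called the design density. The function to be estimated is $m(x)=\mathsf E(Y_1\mid\overline X_1=x)$. J. Marron and W. Härdle [1] noted that the kernel estimator, the regressogram and many other estimators have the form

$$g_n(x)=\frac{\sum_{i=1}^n\delta_{0\lambda}(x,X_i)}{\sum_{i=1}^n\delta_{1\lambda}(x,X_i)},\tag{1.1}$$

where $\delta_{0\lambda},\delta_{1\lambda}$ are Borel functions and $\lambda=\lambda(n)$.

R. Absava and E. Nadaraya [2] proved a general central limit theorem for the centred square deviation associated with (1.1). Their theorem on the deviation of the kernel estimator from $m$ itself ([2], Theorem 6.2, $p\le3$) requires two derivatives of $f$, although $f$ is not being estimated. The functions $\delta_{0\lambda},\delta_{1\lambda}$ may be chosen freely and may be nonlinear in $Y_i$. One may therefore hope that a better choice removes the conditions on $f$.

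Outside the class (1.1) such conditions are unnecessary. C. Stone [3] showed that the best order of square deviation for regressions of smoothness $\beta$ is $n^{-2\beta/(2\beta+p)}$, and that local polynomials attain it without smoothness of $f$. J. Fan [4], [5] showed that the kernel estimator, whose bias contains the term $m'f'/f$, has zero minimax efficiency.

Fan's result concerns one estimator with an explicit bias. Lower bounds for whole classes are known in other problems: for linear density estimators [6], for polynomial estimators of low degree in high-dimensional models [7], and for estimators with prescribed bias [8]. U-statistics of higher order are used in [9] to weaken smoothness conditions in the estimation of functionals. We know of no determination of the best order for the class (1.1). Its members are nonlinear, need not have moments, and may have denominators of either sign.

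The purpose of this paper is to find this order, and to see how it improves when the two sums are replaced by sums of functions of $q$ observations. Let $f$ have Hölder smoothness $\alpha>0$.

* For all $p$ and $q$, the worst-case order is at least $n^{-2s/(2s+p)}$ with $s=q(1+\alpha)$, even for polynomial regressions of degree at most $q$ (Theorem 2.1). For example, if $p=1$ and $\alpha=1/2$, no estimator (1.1) recovers every *straight line* with square deviation of smaller order than $n^{-3/4}$, whereas least squares gives $n^{-1}$.
* For regressions of smoothness $\beta$, with $f$ bounded away from zero and $\mathsf E(Y_1^2\mid\overline X_1)$ bounded, the exact order is given by $s=\min\{\beta,q(1+\alpha)\}$ if $q=1$ or $p\le2\alpha+3$ (Theorem 3.1). This covers the class (1.1) in every dimension, and every $q$ for $p\le3$.
* For estimators (1.1) normalized like the kernel estimator, the passage from the centred to the uncentred deviation fails for some law if $n\lambda^{-p/2-2-2\alpha}\to\infty$ (Theorem 4.1). Consequently, in this step of [2], the smoothness of $f$ can be lowered from $2$ to $1$ and no further.

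Some of the tools are borrowed. Conditioning on two candidates for each observation and applying hypercontractivity are devices from the analysis of Boolean functions [10], [11]. Lemma 2.1 uses a multivariate Newton formula in the spirit of P. Kergin [12]. The bounds on derivatives below play the role that the Cramér–Rao inequality plays in [8].

**2.** We call a function of $X_1,\dots,X_n$ a *statistic of order $q$* if it is a finite sum of real Borel functions, each depending on at most $q$ observations. Denote by $\mathcal G_q$ the set of estimators

$$g_n(x)=\frac{N_n(x)}{D_n(x)},\tag{2.1}$$

where $N_n(x)$ and $D_n(x)$ are statistics of order $q$, jointly Borel in $x$ and the sample. We put $g_n(x)=0$ if $D_n(x)=0$. No moment, sign or localization conditions are imposed.

All estimators (1.1) belong to $\mathcal G_1$. Ratios of U-statistics of order $q$ belong to $\mathcal G_q$. By Cramer's rule, the local polynomial estimator of degree $d$ belongs to $\mathcal G_q$ with $q=\binom{p+d}{p}$.

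**Notation.** Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $p$ variables. Let $C^\alpha$, with norm $\|\cdot\|_\alpha$, be the Hölder space of functions on $I$ whose derivatives of order $k=\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-k$. Fix two probability densities on $I$: a weight $r$, and a bounded density $f_*$. In this section $C$ denotes constants depending only on $p,q,\alpha,f_*$.

Put

$$\Theta=\Big\{\theta=(\psi,m)\in C^\alpha\times\mathcal P_q:\ |\psi|<\tfrac1{50},\ \ \tfrac1{100}<m<\tfrac1{50}\ \text{ on } I\Big\}.$$

This is an open subset of a Banach space. On $I\times[-1,1]$ let $d\nu=\frac12f_*(u)\,du\,dy$, and define the law $\mathsf P_\theta$ of an observation by

$$\frac{d\mathsf P_\theta}{d\nu}(u,y)=\frac{e^{\psi(u)}\,(1+3y\,m(u))}{\int f_*e^\psi}.\tag{2.2}$$

Its regression function is $m$, and its design density is proportional to $f_*e^\psi$. The ratio (2.2) lies between $3/4$ and $5/4$. One may take $f_*\equiv1$, or an infinitely smooth $f_*$ supported inside $I$, so the results are not boundary effects.

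Next put

$$L=2p,\qquad Q(v)=(1+|v|^2)^p,\qquad \mathcal V=\mathcal P_L\times\mathcal P_{L+q}.$$

For a polynomial map $F$ on $\mathcal V$ write

$$\partial F(P,\Phi)=\frac d{dt}F(P,\Phi+t)\Big|_{t=0}.$$

Let $\Gamma$ be the finite set of pairs $(R,\mu)\in\mathcal P_L\times\mathcal P_q$ with all coefficients in $\{0,1,\dots,q+1\}$, and let $\kappa=|\Gamma|$.

Let $x\in I$ and $0<h\le1$. Let $0<\eta\le1$ be so small that $\eta|R/Q|\le1/2$ on $\mathbb R^p$ for all $(R,\mu)\in\Gamma$. Write

$$v=\frac{u-x}h,\qquad\varepsilon=\eta h^\alpha,\qquad\tau=\eta h^q.$$

The *neighbours of $\theta=(\psi,m)\in\Theta$ at $x$* are the $\kappa$ pairs of functions of $u$

$$\theta'=(\psi',m')=\Big(\psi+\log\Big(1+\varepsilon\frac{R(v)}{Q(v)}\Big),\ m+\tau\mu(v)\Big),\qquad(R,\mu)\in\Gamma.\tag{2.3}$$

We embed their laws in a linear family. For $(P,\Phi)\in\mathcal V$ put

$$\rho_{P,\Phi}(u,y)=\frac{e^{\psi(u)}}{Q(v)}\Big[P(v)\big(1+3y\,m(u)\big)+3y\,\tau\,\Phi(v)\Big],\qquad Z(P)=\int\rho_{P,\Phi}\,d\nu .$$

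The integral does not depend on $\Phi$. If the neighbour (2.3) belongs to $\Theta$ and $P=Q+\varepsilon R$, then

$$\frac{d\mathsf P_{\theta'}}{d\nu}=\frac{\rho_{P,P\mu}}{Z(P)},\qquad\frac12\le Z(P)\le2.\tag{2.4}$$

Moreover, with $\chi(u,y)=3ye^{\psi(u)}/Q(v)$,

$$\rho_{P,\Phi+t}=\rho_{P,\Phi}+t\tau\chi,\qquad\int\chi\,d\nu=0,\qquad\int\chi^2d\nu\le Ch^p.\tag{2.5}$$

Thus the neighbours lie on the surface $\Phi=P\mu$. The first two lemmas show that a ratio of degree $q$ which follows the regression along this surface must also respond to the narrow perturbation $\chi$. This response will force random errors of order $(nh^p)^{-1/2}$.

**Lemma 2.1.** *Let $H$ be a real homogeneous polynomial of degree $q+1$ on $\mathcal V$. If $H(P,P\mu)=0$ for all $P\in\mathcal P_L$, $\mu\in\mathcal P_q$, then $\partial H(P,P\mu)=0$ for all such $P,\mu$.*

*Proof.* We first show that for $A,P\in\mathcal P_L$

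$$A(u)P(v)-A(v)P(u)=\sum_{k=1}^p\big(u^{(k)}-v^{(k)}\big)\sum_lA_{kl}(u)B_{kl}(v),\tag{2.6}$$

where the sums are finite, $A_{kl}\in\mathcal P_L$ and $B_{kl}\in\mathcal P_{L-1}$.

By bilinearity we may take $A=a_1\cdots a_L$ and $P=b_1\cdots b_L$ with factors in $\mathcal P_1$. Pass from $\prod a_i(u)b_i(v)$ to $\prod a_i(v)b_i(u)$ one factor at a time. The $i$-th difference is a polynomial of degree at most $L-1$ in each of $u,v$, multiplied by

$$a_i(u)b_i(v)-a_i(v)b_i(u)=b_i(u)\big(a_i(u)-a_i(v)\big)-a_i(u)\big(b_i(u)-b_i(v)\big).$$

Both brackets are linear forms in $u-v$, which gives (2.6).

Fix $P$. For $A\in\mathcal P_L$ and $j\ge0$ we construct a polynomial $T_j^A(u;v_0,\dots,v_j)$, of degree at most $j$ in $u$ and at most $L$ in each $v_i$, such that

$$T_j^A(v_i;v_0,\dots,v_j)=A(v_i)\prod_{i'\ne i}P(v_{i'}),\qquad i=0,\dots,j.\tag{2.7}$$

Take $T_0^A=A(v_0)$ and

$$T_j^A=A(v_0)\prod_{i=1}^jP(v_i)+\sum_{k,l}\big(u^{(k)}-v_0^{(k)}\big)B_{kl}(v_0)\,T_{j-1}^{A_{kl}}(u;v_1,\dots,v_j).$$

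The degrees are as required. Equality (2.7) is immediate for $i=0$. For $i\ge1$ it follows from the induction hypothesis and (2.6).

Now take $A=1$, $j=q$, and average over the permutations of $v_0,\dots,v_q$. This preserves (2.7). Putting $u=v_0$, we obtain

$$P(v_1)\cdots P(v_q)=\sum_l\mu_l(v_0)S_l(v_0,\dots,v_q),\tag{2.8}$$

where $\mu_l\in\mathcal P_q$ and the $S_l\in\mathcal P_L^{\otimes(q+1)}$ are symmetric.

The polynomial $H(P,\Phi+P\mu)$ satisfies the same hypotheses as $H$, so it suffices to prove the lemma at $\mu=0$. Let $H_1$ be the part of $H$ that is linear in $\Phi$. It is homogeneous of degree $q$ in $P$, so

$$H_1(P,\Phi)=\Lambda\big(\Phi(v_0)P(v_1)\cdots P(v_q)\big)$$

for some linear functional $\Lambda$ on $\mathcal P_{L+q}\otimes\mathcal P_L^{\otimes q}$.

Differentiating $H(R,tR\mu)=0$ at $t=0$ gives $\Lambda\big(\mu(v_0)\prod_{i=0}^qR(v_i)\big)=0$ for all $R\in\mathcal P_L$, $\mu\in\mathcal P_q$. By polarization, the products $\prod_{i=0}^qR(v_i)$ span the symmetric elements of $\mathcal P_L^{\otimes(q+1)}$. Hence $\Lambda$ vanishes on (2.8). This means that $\partial H(P,0)=H_1(P,1)=0$. $\square$

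**Lemma 2.2.** *Let $\mathbf N,\mathbf D$ be homogeneous polynomial maps of degree $q$ from $\mathcal V$ to a Euclidean space, and let $m_0\in\mathbb R$. Suppose that at all points $(P,P\mu)$ with $P=Q+\varepsilon R$, $(R,\mu)\in\Gamma$,*

$$\big|\mathbf N-(m_0+\tau\mu(0))\mathbf D\big|\le A_1,\qquad\big|\partial\mathbf N-(m_0+\tau\mu(0))\partial\mathbf D\big|\le A_2.$$

*Then $\tau|\mathbf D|\le C(\varepsilon^{-q}A_1+A_2)$ at these points.*

*Proof.* Taking scalar products with unit vectors, we may assume that $\mathbf N,\mathbf D$ are real. Put

$$H(P,\Phi)=P(0)(\mathbf N-m_0\mathbf D)-\tau\Phi(0)\mathbf D .$$

This is homogeneous of degree $q+1$, and $H(P,P\mu)=P(0)G(P,\mu)$, where

$$G(P,\mu)=\mathbf N(P,P\mu)-(m_0+\tau\mu(0))\mathbf D(P,P\mu).$$

The polynomial $G$ has degree at most $q$ in $P$ and at most $q+1$ in $\mu$.

The polynomial $(R,\mu)\mapsto G(Q+\varepsilon R,\mu)$ is bounded by $A_1$ on $\Gamma$. By Lagrange interpolation in each coordinate, its coefficients are bounded by $CA_1$. Substituting $R=(P-Q)/\varepsilon$, we see that the coefficients of $G$, and hence those of $H(P,P\mu)$, are bounded by $C\varepsilon^{-q}A_1$.

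Consider the two linear maps that send a homogeneous polynomial $H$ of degree $q+1$ to the polynomials $H(P,P\mu)$ and $\partial H(P,P\mu)$ in $(P,\mu)$. By Lemma 2.1 the second factors through the first. The spaces involved are finite-dimensional and depend only on $p,q$. Therefore the coefficients of $\partial H(P,P\mu)$ are also bounded by $C\varepsilon^{-q}A_1$. Finally,

$$\partial H(P,P\mu)=P(0)\big[\partial\mathbf N-(m_0+\tau\mu(0))\partial\mathbf D\big]-\tau\mathbf D,$$

and the points $(Q+\varepsilon R,\mu)$ stay in a bounded set. $\square$

The next lemma replaces moment assumptions. For a multilinear polynomial $F$ of degree at most $q$ on $\mathbb R^n$, let $\mathcal JF(a)$ be the vector of all its derivatives

$$F_S(a)=\Big(\prod_{i\in S}\frac{\partial}{\partial a_i}\Big)F(a),\qquad S\subset\{1,\dots,n\},\quad 0\le|S|\le q .$$

Put $\gamma=36^{-q}/16$.

**Lemma 2.3.** *Let $\omega_1,\dots,\omega_n$ be independent signs with means $a_i\in[-\frac12,\frac12]$. Let $F,D$ be multilinear polynomials of degree at most $q$ such that*

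$$\mathsf P\{D(\omega)\ne0,\ |F(\omega)|\le\Delta|D(\omega)|\}\ge1-\gamma.$$

*Then $\mathcal JD(a)\ne0$ and, for all $b\in\mathbb R^n$,*

$$|\mathcal JF(a)|\le C\Delta|\mathcal JD(a)|,\qquad\Big|\frac d{dt}\mathcal JF(a+tb)\big|_{t=0}\Big|\le C\Delta\,|b|\,|\mathcal JD(a)|.$$

*Proof.* The expansion $F(\omega)=\sum_SF_S(a)\prod_{i\in S}(\omega_i-a_i)$ is orthogonal. Hence

$$(3/4)^q|\mathcal JF(a)|^2\le\mathsf EF^2\le|\mathcal JF(a)|^2,\tag{2.9}$$

and the same holds for $D$. In particular $\mathcal JD(a)\ne0$.

For polynomials of degree at most $q$ in independent variables, each of whose values has probability at least $1/4$, hypercontractivity gives $\mathsf EF^4\le36^q(\mathsf EF^2)^2$ ([11], Theorem 10.21). By the Paley–Zygmund and Markov inequalities,

$$\mathsf P\{F^2\ge\tfrac12\mathsf EF^2\}\ge4\gamma,\qquad\mathsf P\{D^2\le\gamma^{-1}\mathsf ED^2\}\ge1-\gamma.$$

These two events and the event in the hypothesis have a common point. So $\mathsf EF^2\le2\gamma^{-1}\Delta^2\mathsf ED^2$, and (2.9) gives the first inequality. The second follows from the first, because

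$$\sum_S\Big(\sum_{i\notin S}b_iF_{S\cup\{i\}}(a)\Big)^2\le q\,|b|^2\,|\mathcal JF(a)|^2.\qquad\square$$

The neighbours depend on $x$, whereas the integrated deviation requires one law that is unfavourable at many points. The last lemma supplies it. Measurability in $\theta$ refers to the uniform norm.

**Lemma 2.4.** *Let $O\subset\Theta$ be open and nonempty, and let $\gamma_1>0$. There is an $\eta>0$ with the following property for all $0<h\le1$. Let $\phi(x,\theta)$ be a measurable function on $I\times(C^\alpha\times\mathcal P_q)$ with values in $[0,1]$. Suppose that, whenever $\theta\in O$ and $r(x)>0$, the sum of $\phi(x,\theta')$ over the neighbours $\theta'$ of $\theta$ at $x$ is at least $\gamma_1$. Then for some $\theta\in O$*

$$\int\phi(x,\theta)r(x)\,dx\ge\frac{\gamma_1}{2\kappa}.$$

*Proof.* We construct a distribution on $O$ that is almost invariant under all the shifts (2.3).

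Take an integer $l>p+\alpha+1$ and a compactly supported orthonormal wavelet basis on $\mathbb R^p$ with $l$ continuous derivatives, whose wavelets are orthogonal to $\mathcal P_{l-1}$ [13]. Write $w_{jke}(u)=w_e(2^ju-k)$, $j\ge0$, with the scaling function included at $j=0$. Keep only the functions whose supports meet $I$. Put

$$t_j=2^jh,\qquad d_j=h^\alpha\min\{t_j^{-\alpha/2},\,t_j^{-\alpha-1}\}.$$

Fix $(\psi_0,m_0)\in O$ and define a random $\theta=(\psi,m)$ by

$$\psi=\psi_0+\zeta\sum_{j,k,e}d_j\xi_{jke}w_{jke},\qquad m(u)=m_0(u)+\zeta\sum_{|i|\le q}\xi_iu^i,$$

where all the $\xi$ are independent and uniform on $[-1,1]$. The supports at each level have bounded overlap. So the $C^\alpha$-norm of the wavelet sum is at most

$$C\sum_jd_j2^{j\alpha}=C\sum_j\min\{t_j^{\alpha/2},t_j^{-1}\}\le C.$$

We can therefore fix $\zeta>0$, independent of $h$, such that always $\theta\in O$.

Consider the first component of a shift, $b(u)=\log(1+\varepsilon R(v)/Q(v))$, as a function on $\mathbb R^p$. Since $\deg R\le\deg Q$, its derivatives of order $i$, $0\le i\le l$, are bounded by $C\varepsilon(h+|u-x|)^{-i}$. The coefficients $b_{jke}=2^{jp}\int bw_{jke}$ thus satisfy $|b_{jke}|\le C\varepsilon$. For $j\ge1$, Taylor's formula and the vanishing moments also give

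$$|b_{jke}|\le C\varepsilon\big(t_j+(|k-2^jx|-C)_+\big)^{-l}.$$

Summing, we obtain for every $j\ge0$

$$\sum_{k,e}|b_{jke}|\le C\varepsilon\min\{1,t_j^{\,p-l}\}.$$

The series $\sum b_{jke}w_{jke}$ converges to $b$ uniformly on $I$, and

$$\sum_{j,k,e}\frac{|b_{jke}|}{d_j}\le C\eta\sum_j\min\{t_j^{\alpha/2},\,t_j^{\,p+\alpha+1-l}\}\le C\eta.$$

The second component $\tau\mu(v)$ is a polynomial in $u$ with coefficients bounded by $C\eta$.

Hence a shift (2.3) moves the variables $\xi$ by nonrandom amounts whose absolute values add up to at most $C\eta/\zeta$. It changes their joint law by at most $C\eta/\zeta$ in total variation. Choose $\eta$ so that this is at most $\gamma_1/(2\kappa)$. Taking expectations in the hypothesis gives

$$\gamma_1\le\kappa\,\mathsf E\phi(x,\theta)+\gamma_1/2 .$$

It remains to integrate with the weight $r$. $\square$

**Theorem 2.1.** *Let $p,q\ge1$, $\alpha>0$ and $s=q(1+\alpha)$. There is a number $\pi_0=\pi_0(p,q)>0$ with the following property. For every nonempty open $O\subset\Theta$ there is a $c>0$ such that, for all $n$ and all $g_n\in\mathcal G_q$,*

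$$\sup_{\theta\in O}\mathsf P_\theta\Big\{\int(g_n-m)^2r\,dx>c\,n^{-2s/(2s+p)}\Big\}>\pi_0.$$

*Proof.* Take $\eta$ from Lemma 2.4 with $\gamma_1=\gamma/2$. Put

$$h=n^{-1/(2s+p)},\qquad\Delta=c_1h^s,$$

where $0<c_1<1/100$ will be chosen below. Let $\phi(x,\theta)=\mathsf P_\theta\{|g_n(x)-m(x)|>\Delta\}$ for $\theta\in\Theta$, and $\phi=1$ otherwise. We claim that for all $\theta\in O$ and $x\in I$

$$\sum_{\theta'}\phi(x,\theta')\ge\gamma/2,\tag{2.10}$$

where the sum is over the neighbours of $\theta$ at $x$. Suppose that (2.10) fails for some $\theta,x$. Then all these neighbours belong to $\Theta$.

We first represent their samples on a common table. Let $X_i^+,X_i^-$, $i\le n$, be independent with law $\nu$. For a function $\rho$ define $a(\rho)\in\mathbb R^n$ by

$$a_i(\rho)=\rho(X_i^+)-\rho(X_i^-).$$

Let $\rho$ be a density with respect to $\nu$ with values in $[\frac34,\frac54]$. Given the table, draw independent signs $\omega_i$ with means $a_i(\rho)\in[-\frac12,\frac12]$, and put $X_i=X_i^{\omega_i}$. The $X_i$ are independent, and for bounded $\varphi$

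$$\mathsf E\varphi(X_i)=\int\varphi\,d\nu+\tfrac12\mathsf E\,a_i(\rho)a_i(\varphi)=\int\varphi\rho\,d\nu.$$

So they form a sample with density $\rho$.

Apply this to each neighbour. By Markov's inequality, with probability greater than $1/2$ the table is such that, for every neighbour, the conditional probability of $|g_n(x)-m'(x)|>\Delta$ is at most $\gamma$. By (2.5), with probability at least $1/2$,

$$|a(\chi)|^2\le Cnh^p.\tag{2.11}$$

Fix a table with both properties.

Now $N_n(x)$ and $D_n(x)$ are multilinear polynomials $N(\omega)$ and $D(\omega)$ of degree at most $q$, the same for all neighbours. Since $m'(x)>1/100>\Delta$, the inequality $|g_n(x)-m'(x)|\le\Delta$ implies $D\ne0$ and $|N-m'(x)D|\le\Delta|D|$. By (2.4), Lemma 2.3 applies to each neighbour with

$$F=N-m'(x)D,\qquad a=a(\rho_{P,P\mu})/Z(P).$$

Define

$$\mathbf N(P,\Phi)=Z(P)^q\,\mathcal JN\Big(\frac{a(\rho_{P,\Phi})}{Z(P)}\Big),\qquad\mathbf D(P,\Phi)=Z(P)^q\,\mathcal JD\Big(\frac{a(\rho_{P,\Phi})}{Z(P)}\Big).$$

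Both $a(\rho_{P,\Phi})$ and $Z(P)$ are linear on $\mathcal V$. So these expressions define homogeneous polynomial maps of degree $q$. Let $D_*$ be the largest value of $|\mathbf D|$ at the points $(P,P\mu)$ corresponding to the neighbours. Lemma 2.3 gives $D_*>0$.

Recall that $m'(x)=m(x)+\tau\mu(0)$. Use Lemma 2.3 with $b=\tau a(\chi)/Z(P)$, together with (2.4), (2.5) and (2.11). We find that the hypotheses of Lemma 2.2 hold with $m_0=m(x)$ and

$$A_1=C\Delta D_*,\qquad A_2=C\tau(nh^p)^{1/2}\Delta D_*.$$

Divide its conclusion by $\tau D_*$. Since $\varepsilon^q\tau=\eta^{q+1}h^s$ and $nh^p=h^{-2s}$, we get

$$1\le C\Delta\big(\varepsilon^{-q}\tau^{-1}+(nh^p)^{1/2}\big)=Cc_1(\eta^{-q-1}+1).$$

This is false for a sufficiently small $c_1$, which does not depend on $n$, $x$, $\theta$ or the estimator. Thus (2.10) is proved.

Put $\pi_0=\gamma/(12\kappa)$ and $T=\int\mathbf 1\{|g_n-m|>\Delta\}\,r\,dx$. By Lemma 2.4, $\mathsf E_\theta T\ge3\pi_0$ for some $\theta\in O$. As $T\le1$, we have $\mathsf P_\theta\{T>\pi_0\}\ge2\pi_0$. On this event the square deviation exceeds $\pi_0c_1^2h^{2s}$. $\square$

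Limit theorems are stated for a law that does not change with $n$. The bound applies in that setting too.

**Corollary 2.1.** *Let $g_n\in\mathcal G_q$, $s=q(1+\alpha)$ and $0<a_n=o(n^{-2s/(2s+p)})$. For every $\theta$ in a dense $G_\delta$ subset of $\Theta$, the sequence $a_n^{-1}\int(g_n-m)^2r\,dx$ is not bounded in $\mathsf P_\theta$-probability.*

*Proof.* Choose $a_n'=o(n^{-2s/(2s+p)})$ with $a_n'/a_n\to\infty$. By Fatou's lemma the sets

$$O_n=\Big\{\theta\in\Theta:\ \mathsf P_\theta\Big\{\int(g_n-m)^2r\,dx>a_n'\Big\}>\pi_0\Big\}$$

are open. By Theorem 2.1, $\bigcup_{n\ge k}O_n$ is dense for every $k$. Apply Baire's theorem. $\square$

*Remark.* The proof bounds the measure of the set where the error exceeds $\Delta$. So the bound is not caused by poles of $g_n$, and it survives truncation of $g_n$ to $[-1,1]$. The unfavourable laws are those in (2.2). We make no claim for the narrower model with normal errors.

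**3. Exact order of square deviation.** Let $r\equiv1$, $\alpha,\beta>0$ and $M\ge2$. Denote by $\mathcal F$ the set of laws on $I\times\mathbb R$ for which

$$\|f\|_\alpha\le M,\qquad f\ge1/M,\qquad\|m\|_\beta\le M,\qquad\mathsf E(Y_1^2\mid\overline X_1)\le M.$$

Put

$$s_q=\min\{\beta,\,q(1+\alpha)\},\qquad\varrho_n=n^{-2s_q/(2s_q+p)}.$$

In this section constants may also depend on $\beta$ and $M$.

**Theorem 3.1.** a) *For all $p,q\ge1$ there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{g_n\in\mathcal G_q}\ \sup_{\mathcal F}\ \mathsf P\Big\{\int_I(g_n-m)^2dx>c\varrho_n\Big\}>0.$$

b) *Suppose that*

$$(p-1)\Big(\frac1{s_1}-\frac1{s_q}\Big)<2,\tag{3.1}$$

*which always holds if $q=1$ or $p\le2\alpha+3$. Then there are $g_n\in\mathcal G_q$, of the form* (1.1) *when $q=1$, such that*

$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{\mathcal F}\ \mathsf P\Big\{\int_I(g_n-m)^2dx>t\varrho_n\Big\}=0.$$

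*Proof.* a) If $s_q=q(1+\alpha)$, use Theorem 2.1 with $f_*\equiv1$ and a neighbourhood $O$ of $(0,1/75)$ so small that all its laws belong to $\mathcal F$. If $s_q=\beta$, the statement follows from the classical lower bound [3]. That bound gives the same inequality with the infimum over all estimators, for uniform design, standard normal errors and $\|m\|_\beta\le1$.

b) If $s_q>s_1$, then $s_1=1+\alpha$. This gives the stated sufficient conditions for (3.1).

The estimator will extrapolate to $x$ from $q$ observations lying almost on one ray issuing from $x$. Write $s=s_q$ and

$$h=n^{-1/(2s+p)},\qquad J=\lceil h^{1-s/s_1}\rceil,\qquad V=h^pJ^{1-p}.$$

Since $nV=h^{-2s}J^{1-p}$, condition (3.1) gives, for some $c_2,c_3>0$,

$$(h/J)^{s_1}\le h^s,\qquad nV\ge c_2n^{c_3}.\tag{3.2}$$

*Construction.* Fix $x$. After reflecting coordinates we may assume $x\in[0,\frac12]^p$, and we take $n$ so large that $h\le\frac12$. Use the coordinates

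$$u=x+ht(1,w),\qquad0<t\le1,\quad w\in[0,1)^{p-1},\qquad du=h^pt^{p-1}dt\,dw.$$

For $z\in\{0,\frac1J,\dots,\frac{J-1}J\}^{p-1}$ let $S_z$ be the sector where $w\in z+[0,\frac1J)^{p-1}$. These $J^{p-1}$ sectors are disjoint, lie in $I$, and have volume at most $V$. If $p=1$, there is one sector, and $w$ and the kernel $K_0$ below are omitted.

Let $K_j$, $1\le j\le q$, be supported on $[\frac{2j-1}{2q},\frac{2j}{2q}]$, and let $K_0$ be supported on $[0,1)^{p-1}$. Choose them bounded and such that $\int K_jA=A(0)$ for all polynomials $A$ of degree at most $\alpha+\beta$. Such kernels exist by the Riesz representation in a finite-dimensional space of polynomials. Put

$$k_{jz}(u)=V^{-1}t^{1-p}K_j(t)K_0(J(w-z))\quad\text{on }S_z,$$

and $k_{jz}=0$ elsewhere. Then $|k_{jz}|\le CV^{-1}\mathbf 1_{S_z}$. Define

$$\delta_1(X_1,\dots,X_q)=J^{1-p}\sum_z\prod_{j=1}^qk_{jz}(\overline X_j),\qquad\delta_0=\delta_1\sum_{j=1}^q\ell_jY_j,\qquad\ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},$$

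where $t_j$ is the coordinate $t$ of $\overline X_j$, and $\delta_0=0$ where $\delta_1=0$. The Lagrange weights $\ell_j$ are bounded where $\delta_1\ne0$, and $\sum\ell_j=1$. Let $N_n(x)$ and $D_n(x)$ be the averages of $\delta_0$ and $\delta_1$ over all ordered $q$-tuples of distinct observations.

*Bias.* For $0\le t\le\frac12$ put

$$m_z(t)=m(x+t(1,z)),\qquad f_z(t)=\int K_0(w)f\big(x+t(1,z+w/J)\big)\,dw.$$

These functions have bounded Hölder norms of orders $\beta$ and $\alpha$, with $m_z(0)=m(x)$ and $f_z(0)=f(x)$. For $t\le h$,

$$\int K_0(w)\,(mf)\big(x+t(1,z+w/J)\big)\,dw=m_z(t)f_z(t)+O\big((h/J)^{s_1}\big).\tag{3.3}$$

Indeed, with $u_0=x+t(1,z)$ and $e=t(0,w/J)$, the difference is the integral of $K_0(w)(m(u_0+e)-m(u_0))f(u_0+e)$. Replace the increment of $m$ by its Taylor polynomial, which is $O(|e|)$; the error is $O(|e|^\beta)$. Then replace $f$ by its Taylor polynomial; the error is $O(|e|^{1+\alpha})$. What remains is a polynomial in $w$ without constant term, and $K_0$ annihilates it.

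By (3.2) and (3.3), up to $O(h^s)$, the expectation of $N_n(x)-m(x)D_n(x)$ is the average over $z$ of

$$\int\Big[\sum_j\ell_jm_z(ht_j)-m_z(0)\Big]\prod_jK_j(t_j)f_z(ht_j)\,dt_j.\tag{3.4}$$

Replace $m_z$ by its Taylor polynomial at zero, with error $O(h^\beta)$. The constant term cancels.

For $k\ge1$, the sum $\sum_j\ell_jt_j^k$ is the value at zero of the remainder of $t^k$ on division by $\prod_j(t-t_j)$. It vanishes for $k<q$. For $k\ge q$ it is a homogeneous polynomial of degree $k$ divisible by $t_1\cdots t_q$. Thus (3.4) reduces to a linear combination, with bounded coefficients, of products

$$\prod_{j=1}^q\int K_j(t)(ht)^{k_j}f_z(ht)\,dt,\qquad1\le k_j<\beta.$$

By Taylor's formula for $f_z$, each of the $q$ factors is $O(h^{1+\alpha})$. Therefore

$$\big|\mathsf E\big(N_n(x)-m(x)D_n(x)\big)\big|\le C\big(h^s+h^\beta+h^{q(1+\alpha)}\big)\le Ch^s.\tag{3.5}$$

*Variance.* We have

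$$|\delta_0-m(x)\delta_1|\le CJ^{1-p}V^{-q}\sum_z\prod_j\mathbf 1_{S_z}(\overline X_j)(1+|Y_j|).$$

Suppose that two tuples share exactly $k\ge1$ observations. The product of the two values of this kernel vanishes unless all $2q-k$ points lie in one sector. So their covariance is at most

$$CJ^{2-2p}V^{-2q}\cdot J^{p-1}V^{2q-k}=CJ^{1-p}V^{-k}.$$

The proportion of such pairs of tuples is $O(n^{-k})$. By (3.2),

$$\operatorname{Var}\big(N_n(x)-m(x)D_n(x)\big)\le CJ^{1-p}\sum_{k=1}^q(nV)^{-k}\le\frac C{nh^p}=Ch^{2s}.\tag{3.6}$$

*Denominator.* Let $\bar k_{jz}=n^{-1}\sum_ik_{jz}(\overline X_i)$. The functions $k_{1z},\dots,k_{qz}$ have disjoint supports, so

$$D_n(x)=\frac{n^q}{n(n-1)\cdots(n-q+1)}\,J^{1-p}\sum_z\prod_j\bar k_{jz}.$$

Here $\mathsf E\bar k_{jz}=f(x)+O(h^\alpha)$, $|k_{jz}|\le C/V$ and $\mathsf Ek_{jz}^2\le C/V$. For large $n$, Bernstein's inequality gives

$$\mathsf P\{\bar k_{jz}<1/(2M)\}\le e^{-c_4nV},\qquad c_4>0.$$

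Divide $I$ into $n^p$ equal cubes. On each cube let $g_n$ be the ratio $N_n/D_n$ computed at its centre. Then $g_n\in\mathcal G_q$. The number of centres, sectors and indices $j$ is polynomial in $n$. By (3.2), the event $\Omega_n$ that $D_n\ge(2M)^{-q}$ at all centres has probability tending to one, uniformly over $\mathcal F$.

The oscillation of $m$ on a cube is $O(n^{-\min(1,\beta)})=O(h^s)$. Hence (3.5) and (3.6) give

$$\mathsf E\,\mathbf 1_{\Omega_n}\int_I(g_n-m)^2dx\le Ch^{2s}=C\varrho_n.$$

Markov's inequality completes the proof. $\square$

**Corollary 3.1.** *In every dimension, some estimator* (1.1) *attains the order $n^{-2\beta/(2\beta+p)}$ in probability, uniformly over $\mathcal F$, if and only if $\alpha\ge\beta-1$. If $p\le2\alpha+3$, the least $q$ for which this order is attained in $\mathcal G_q$ is $\lceil\beta/(1+\alpha)\rceil$.*

For example, let $p=3$, $\beta=4$ and $\alpha=1$. Cramer's rule represents the local cubic estimator as a ratio of order $20$, while the least possible order is $2$.

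*Remark.* For $q=1$, part b) is the usual calculation for a kernel of higher order, and the new statement is that no other choice in (1.1) does better. When (3.1) fails, we do not know whether the bound in part a) is attained.

**4. Limit distribution.** We return to the estimators (1.1), to general $r$ and $f_*$, and to the set $\Theta$ with $q=1$. Thus the regression is linear. Let $\lambda\to\infty$ and, following [2], put

$$\delta_\lambda(x,X_i)=\delta_{0\lambda}(x,X_i)-m(x)\delta_{1\lambda}(x,X_i),\qquad\widehat g_n(x)=\frac1n\sum_{i=1}^n\delta_\lambda(x,X_i),$$

$$\overline U_n=\frac n{\lambda^p}\int(\widehat g_n-\mathsf E\widehat g_n)^2r\,dx,\qquad W_n=\frac n{\lambda^p}\int\widehat g_n^{\,2}\,r\,dx.$$

The statistic $W_n$ is the normalized square deviation of $g_n$ from $m$, weighted by the squared denominator. In [2] its limit law is derived from that of $\overline U_n$ through the relation

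$$\lambda^{p/2}(W_n-\overline U_n)\xrightarrow{\mathsf P}0.\tag{4.1}$$

This is proved there for the kernel estimator, with $f$ and $mf$ twice differentiable and $n\lambda^{-p/2-4}\to0$.

Let $\delta_{0\lambda}(x,\cdot),\delta_{1\lambda}(x,\cdot)\in L_2(\nu)$. We assume that there are $c_0,C_0>0$ such that, for all large $n$, all $\theta\in\Theta$ and all $x$ with $r(x)>0$:

1°. $|\mathsf E_\theta\delta_{1\lambda}(x,X_1)|\ge c_0$;

2°. $\operatorname{Var}_\theta\delta_\lambda(x,X_1)\le C_0\lambda^p$;

3°. $\displaystyle\iint\operatorname{cov}_\theta^2\big(\delta_\lambda(u_1,X_1),\delta_\lambda(u_2,X_1)\big)r(u_1)r(u_2)\,du_1du_2\le C_0\lambda^p$.

These are the orders of magnitude that occur for the kernel estimator and the regressogram, when $r$ is bounded and $f_*$ is bounded away from zero near its support. They fix the meaning of $\lambda$.

**Theorem 4.1.** *Let conditions* 1°–3° *hold, and let $n\lambda^{-p/2-2-2\alpha}\to\infty$. Then for every $\theta$ in a dense $G_\delta$ subset of $\Theta$, the sequence $\lambda^{p/2}(W_n-\overline U_n)$ tends to infinity in $\mathsf P_\theta$-probability along a subsequence.*

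*Proof.* Put $b_\theta(x)=\mathsf E_\theta\delta_\lambda(x,X_1)$ and $B_n(\theta)=n\lambda^{-p/2}\int b_\theta^2r\,dx$. Then

$$\lambda^{p/2}(W_n-\overline U_n)=B_n+2n\lambda^{-p/2}\int(\widehat g_n-b_\theta)\,b_\theta\,r\,dx.\tag{4.2}$$

The last term has mean zero. By 3° and the Cauchy–Schwarz inequality, its variance is at most $4C_0^{1/2}B_n$. It therefore suffices to show that $B_n(\theta)$ is unbounded on a dense $G_\delta$ set.

Let $O\subset\Theta$ be open and nonempty. Take $\eta$ from Lemma 2.4 with $\gamma_1=1$, and put $h=h_0/\lambda$ and $\Delta=c_5h^{1+\alpha}$. Suppose that for some $\theta\in O$ and some $x$ with $r(x)>0$, all neighbours $\theta'$ belong to $\Theta$ and satisfy $|b_{\theta'}(x)|\le\Delta$. Consider the linear forms

$$\mathbf N(P,\Phi)=\int\delta_{0\lambda}(x,\cdot)\rho_{P,\Phi}\,d\nu,\qquad\mathbf D(P,\Phi)=\int\delta_{1\lambda}(x,\cdot)\rho_{P,\Phi}\,d\nu.$$

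By (2.4) and 1°, at each neighbour $|\mathbf N-m'(x)\mathbf D|\le2\Delta$ and $|\mathbf D|\ge c_0/2$. By (2.5), 2° and the bound $d\mathsf P_{\theta'}/d\nu\ge3/4$,

$$|\partial\mathbf N-m'(x)\partial\mathbf D|=\tau\Big|\int\big(\delta_{0\lambda}-m'(x)\delta_{1\lambda}-b_{\theta'}(x)\big)\chi\,d\nu\Big|\le C\tau(\lambda h)^{p/2},$$

where $C$ now also depends on $C_0$. Lemma 2.2 gives

$$c_0/2\le C\big(c_5\eta^{-2}+h_0^{p/2}\big).$$

This is false when $h_0$ and $c_5$ are small enough.

So Lemma 2.4 applies to the indicator of the set where $\theta\notin\Theta$ or $|b_\theta(x)|>\Delta$. For all large $n$ it yields

$$\sup_{\theta\in O}B_n(\theta)\ge n\lambda^{-p/2}\frac{\Delta^2}{2\kappa}=c_6\,n\lambda^{-p/2-2-2\alpha}\to\infty .$$

By Fatou's lemma, $B_n$ is lower semicontinuous. Hence the sets $\bigcup_{n\ge k}\{B_n>k\}$ are open and dense, and Baire's theorem finishes the proof. $\square$

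*Remark.* Let $p\le3$ and $0<\alpha<1$. Take $\lambda\sim n^a$ with

$$\frac2{p+8}<a<\frac2{p+4+4\alpha}.$$

This sequence is allowed in Theorem 6.2 of [2]. By Theorem 4.1, every estimator (1.1) satisfying 1°–3° violates (4.1) for some fixed law with a linear regression and a design density of smoothness $\alpha$.

On the other hand, let $f$ be bounded and Lipschitz on $\mathbb R^p$, and let $m$ have bounded first and second derivatives. Let $K$ be a bounded kernel with $\int K=1$, $\int tK(t)\,dt=0$ and $\int|t|^2|K(t)|\,dt<\infty$. For the kernel estimator,

$$\mathsf E\widehat g_n(x)=\int K(t)\big(m(x-t/\lambda)-m(x)\big)f(x-t/\lambda)\,dt=O(\lambda^{-2}).$$

If the bound in 3° holds for this law, then (4.2) gives (4.1) whenever $n\lambda^{-p/2-4}\to0$. Thus $\alpha=1$ is the exact smoothness of the design density needed for (4.1) over the range of $\lambda$ in [2].

**References**

1. J. S. Marron and W. Härdle, Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20**(1986), 91–113.
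2. R. Absava and E. Nadaraya, On the limit distribution of square deviation of a wide class of estimators of functional characteristics of the observation distribution law. *Proc. A. Razmadze Math. Inst.* **127**(2001).
3. C. J. Stone, Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**(1982), 1040–1053.
4. J. Fan, Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**(1992), 998–1004.
5. J. Fan, Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21**(1993), 196–216.
6. D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard, Density estimation by wavelet thresholding. *Ann. Statist.* **24**(1996), 508–539.
7. T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**(2022), 1833–1858.
8. A. Derumigny and J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**(2023); arXiv:2006.00278.
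9. J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**(2008), 335–421.
10. E. Blais, R. O'Donnell, and K. Wimmer, Polynomial regression under arbitrary product distributions. *Mach. Learn.* **80**(2010), 273–294.
11. R. O'Donnell, Analysis of Boolean functions. *Cambridge University Press, New York,* 2014.
12. P. Kergin, A natural interpolation of $C^K$ functions. *J. Approx. Theory* **29**(1980), 278–293.
13. I. Daubechies, Ten lectures on wavelets. *SIAM, Philadelphia,* 1992.
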